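# A Sharp Gain Threshold for On-Policy Imitation Learning with Ridge Regression on Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy imitation learning is known to converge when the loss is curved enough relative to the sensitivity of the trajectories, and regularization is the usual way to supply that curvature. We ask how far this condition can be relaxed for ridge regression on a deterministic single-input linear system whose supervisor is itself a linear policy. The answer is governed by a closed-loop gain $h$ that does not depend on the ridge weight. If $h\le1$, DAgger and small-step imitation gradient methods have bounded dynamic regret at every ridge weight. If $h<1$, the dynamic regret of every sequence of policies is at most $1/(1-h^2)$ times its static regret, and this factor is optimal. The threshold cannot be raised. On three-dimensional systems with $h$ arbitrarily close to one, DAgger and constant-step gradient methods have linear dynamic regret from almost every initial policy, for all ridge weights below an explicit level. For every fixed gain bound above one, finding a policy with inverse-polynomially small instantaneous regret is PPAD-hard. This holds even when the system is known and the learner may choose its ridge weight from a prescribed polynomial range.

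## 1 Introduction

A robot that learns by imitation changes the states it visits whenever it changes its policy. On-policy algorithms such as DAgger (Ross et al., 2011) respond by executing the current policy $\theta_n$, collecting the supervisor's corrections, and updating on the resulting loss $f_n$. Their performance over $N$ rounds is measured by static or dynamic regret:

$$R_S=\sum_{n=1}^N f_n(\theta_n)-\min_\theta\sum_{n=1}^N f_n(\theta),\qquad R_D=\sum_{n=1}^N\Big(f_n(\theta_n)-\min_\theta f_n(\theta)\Big).$$

Only the second asks that each policy be nearly optimal on its own trajectory.

Lee et al. (2018) bound $R_D$ for three algorithms when $\lambda=\beta/\alpha<1$, with further conditions for the gradient methods. Here $\alpha$ is the strong convexity of the loss and $\beta$ is its sensitivity to the executed policy. Their Adaptive On-Policy Regularization (AOR) tunes a ridge weight in order to reach this regime. Their first example of a system that satisfies their continuity assumption is a single-input linear system trained by ridge regression.

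How far can their guarantees be improved on that example? We study the case in which the supervisor is a linear policy $K$ that the robot can represent exactly. Without regularization, DAgger then errs in at most $d$ rounds, where $d$ is the state dimension. With regularization the situation is different. Let $\Gamma$ be the $\ell_2$ gain from control errors to states in the supervisor's closed loop, and let $h=\Gamma\|K\|$.

This paper makes three contributions:

1. For $h\le1$, we remove the condition on $\lambda$. DAgger, and both gradient methods with small steps, converge with bounded dynamic regret. For $h<1$, every sequence of policies satisfies $R_D\le R_S/(1-h^2)$, and the factor is optimal.
2. We construct three-dimensional systems, with $h>1$ arbitrarily close to one, on which all three algorithms have linear dynamic regret from almost every initial policy. This holds for all ridge weights below an explicit level and, for the gradient methods, all constant step sizes below the inverse smoothness constant.
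3. For every fixed gain bound above one, we show that no polynomial-time learner has dynamic regret $\mathrm{poly}\cdot N^{1-c}$ with $c>0$, unless PPAD problems are solvable in polynomial time. Adapting the ridge weight within a prescribed polynomial range does not help.

## 2 Related Work

Cheng and Boots (2018) proved that DAgger converges for $\lambda<1$, and gave a divergent example whose supervisor lies outside the policy class. Lee et al. (2018) recast this result in terms of dynamic regret and extended it to gradient methods. Parallel conditions appear in performative prediction (Perdomo et al., 2020), including its version for linear control (Cai et al., 2024). Hardt (2026) studies how regularization stabilizes retraining. In our setting the ridge term is also the source of the difficulty.

Cheng et al. (2020) related sublinear dynamic regret to equilibrium problems and deduced PPAD-hardness for general continuous losses. They also reduced dynamic regret to static regret plus a convergence term. The route from Theorem 1 to Corollary 1 follows their use of dual equilibrium solutions.

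The closest lower bounds are those of Li and Zhang (2022), for mixtures of classifiers in finite MDPs, and Anagnostides et al. (2026), for performative stability with $\lambda$ slightly above one. The first uses finite transition models and the second chooses the distribution map directly. Our reduction has only a linear time-invariant system, one scalar input, one trajectory and a representable supervisor. A single instance is hard for a whole range of ridge weights.

Our upper bound is a small-gain argument in the tradition of Zames (1966). The reduction starts from Pure-Circuit (Deligkas et al., 2022). It also borrows the idea of representing a matrix as a compression of shift operators, as in dilation theory (Sz.-Nagy and Foiaş, 1970), using a Sidon-type choice of delays.

## 3 Preliminaries

### 3.1 Mathematical Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_1=\sum_{i,j}|M_{ij}|$. The projection onto a closed convex set $\Theta$ is $P_\Theta$.

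If $f$ is convex and $\gamma$-smooth and $\eta\le1/\gamma$, then the map $x\mapsto x^+=P_\Theta(x-\eta\nabla f(x))$ is nonexpansive and satisfies the standard inequality

$$2\eta\big(f(x^+)-f(u)\big)\le\|x-u\|^2-\|x^+-u\|^2\qquad(u\in\Theta).\tag{1}$$

An instance of **Pure-Circuit** is a set of nodes, each of which is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to two kinds of gates:

- NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

### 3.2 Imitation Learning

**Setup.** The system is $s_{t+1}=As_t+Bu_t$, with $s_t\in\mathbb R^d$, $u_t\in\mathbb R$ and a fixed initial state $s_1$. A policy $\theta$ plays $u_t=\theta^\top s_t$. The supervisor's label is $K^\top s_t$, where $K\ne0$. Let $S(\theta)\in\mathbb R^{T\times d}$ have as rows the first $T$ states visited by $\theta$. The control errors form the vector $r(\theta)=S(\theta)(K-\theta)$.

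**Objective.** For a ridge weight $\alpha>0$, executing $\theta$ reveals the loss

$$f_\theta(\theta')=\tfrac12\|S(\theta)(K-\theta')\|^2+\tfrac\alpha2\|\theta'\|^2 .$$

Up to normalization, this is the example in Section 8.1 of Lee et al. (2018), with zero offset in the supervisor. We write $f_n=f_{\theta_n}$, and gradients are taken in $\theta'$.

Let $F(\theta)$ minimize $f_\theta$, and let $v_\alpha(\theta)=f_\theta(\theta)-f_\theta(F(\theta))$ be the instantaneous regret. A policy is *stationary* if $F(\theta)=\theta$.

The optimality condition is $\alpha F=S^\top S(K-F)$. Hence $F(\theta)$ lies in the ball $\Omega=\{x:\langle x,K-x\rangle\ge0\}$, and so does the minimizer of any sum of these losses. Since $F$ is continuous, Brouwer's theorem gives a stationary policy.

### 3.3 Assumptions

The policy class $\Theta$ is compact and convex, has diameter $D$, and contains $\Omega$ in its interior. In particular $K\in\Theta$. All four assumptions of Lee et al. (2018) then hold. The losses are $\alpha$-strongly convex, and their minimizers are interior. They are $\gamma$-smooth, with gradients bounded by $G$ on $\Theta$. Finally, $\nabla f_\theta(\theta')$ is $\beta$-Lipschitz in $\theta$. We put $L=\beta+\gamma$.

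## 4 On-Policy Algorithms

DAgger sets $\theta_{n+1}=\arg\min_{\theta\in\Theta}\sum_{m\le n}f_m(\theta)$. The sum is $n\alpha$-strongly convex, and its gradient at $\theta_n$ is $\nabla f_n(\theta_n)$. Therefore

$$\|\theta_{n+1}-\theta_n\|\le\frac{\|\nabla f_n(\theta_n)\|}{n\alpha}.\tag{2}$$

Multiple Imitation Gradient obtains $\theta_{n+1}$ from $\theta_n$ by $J$ projected gradient steps on $f_n$, each of size $\eta$. Imitation Gradient is the case $J=1$. We call these two the *gradient methods*.

## 5 Towards a Gain Condition

The unregularized problem is easy on every linear system.

**Proposition 1.** *If $\alpha=0$, DAgger has nonzero loss in at most $d$ rounds.*

*Proof.* The policy $K$ has zero loss on all data. So $K-\theta_n$ is orthogonal to every state seen before round $n$. A round with nonzero loss therefore enlarges the span of the observed states. ∎

A ridge term leaves a residual control error. This error moves the states, and the new states change the error that ridge regression leaves. To measure the first half of this loop, write the dynamics as

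$$s_{t+1}=(A+BK^\top)s_t-Br_t .$$

The state matrix is thus an affine function $S[r]$ of the error sequence, and $S(\theta)=S[r(\theta)]$.

**Definition 1 (Gain).** Let $\Gamma$ be the smallest constant such that $\|S[r]-S[r']\|_F\le\Gamma\|r-r'\|$ for all $r,r'\in\mathbb R^T$. The *gain* is $h=\Gamma\|K\|$.

The gain depends on neither $\alpha$ nor $s_1$. If $A+BK^\top$ is stable, then at every horizon $\Gamma$ is at most the $H_\infty$ norm of $(zI-A-BK^\top)^{-1}B$.

## 6 Main Results

### 6.1 Gain at Most One

**Theorem 1.** *Suppose $h\le1$, and let $\alpha>0$. There is a unique stationary policy $\theta^\star$, and*

$$f_\theta(\theta)-f_\theta(\theta^\star)\ge\tfrac\alpha4\|\theta-\theta^\star\|^2\qquad\text{for all }\theta.\tag{3}$$

*If $h<1$, every sequence of policies in $\Theta$ satisfies*

$$R_S\le R_D\le\frac{R_S}{1-h^2}.$$

*For each $h\in(0,1)$ and $\alpha>0$, no smaller factor is valid for all systems of gain $h$.*

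Below the threshold, static and dynamic regret are therefore equivalent. The example that proves optimality has $\lambda\ge h(T-1)/\alpha$, so the theorem covers arbitrarily large $\lambda$.

**Corollary 1.** *If $h\le1$, then DAgger converges to $\theta^\star$ and has $R_D=O(1)$. The same holds for the gradient methods when $0<J\eta\le\alpha/(8L^2)$.*

*Proof.* Put $e_n=\|\theta_n-\theta^\star\|^2$ and $g_n=\nabla f_n(\theta_n)$. Then $\|g_n\|^2\le L^2e_n$, and so $v_\alpha(\theta_n)\le L^2e_n/(2\alpha)$. It suffices to bound $\sum_n e_n$.

For DAgger, induction on $N$ gives $\sum_{n\le N}f_n(\theta_{n+1})\le\sum_{n\le N}f_n(\theta^\star)$. Combining this with (3), convexity and (2),

$$\frac\alpha4\sum_{n\le N}e_n\le\sum_{n\le N}\big(f_n(\theta_n)-f_n(\theta_{n+1})\big)\le\sum_{n\le N}\frac{L^2e_n}{n\alpha}.$$

The terms with $n\ge8L^2/\alpha^2$ are absorbed by half of the left side. This gives

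$$\sum_ne_n\le\frac{8L^2D^2}{\alpha^2}\Big(1+\ln\frac{8L^2}{\alpha^2}\Big).$$

For the gradient methods, nonexpansiveness shows that each inner step has length at most $\eta\|g_n\|$. Every inner iterate $x$ therefore satisfies $f_n(x)\ge f_n(\theta_n)-J\eta\|g_n\|^2$. Sum (1) over the inner steps with $u=\theta^\star$ and apply (3):

$$e_{n+1}\le e_n-2J\eta\big(\tfrac\alpha4-J\eta L^2\big)e_n\le\big(1-\tfrac{J\eta\alpha}4\big)e_n.\qquad∎$$

### 6.2 Linear Regret Just Above One

Let $\omega=\pi/T$ and $h=e^{\omega}$. We couple an unstable scalar mode with an oscillator that makes one half-turn per episode:

$$A=\begin{pmatrix}h&0&0\\0&\cos\omega&-\sin\omega\\0&\sin\omega&\cos\omega\end{pmatrix},\quad B=\begin{pmatrix}-h\\0\\0\end{pmatrix},\quad K=\begin{pmatrix}1\\0\\0\end{pmatrix},\quad s_1=\begin{pmatrix}0\\\cos\omega\\\sin\omega\end{pmatrix}.\tag{4}$$

The first state coordinate obeys $y_{t+1}=hr_t$, and the other two ignore the control. The gain is therefore exactly $h$, which tends to one as $T$ grows. Write policies as $\theta=(p,z)\in\mathbb R\times\mathbb R^2$.

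**Theorem 2.** *For every sufficiently large $T$ there is $\epsilon>0$ such that the following holds for system (4) with $\Theta=[-\epsilon,1+\epsilon]\times\{\|z\|\le1\}$. Let $0<\alpha\le T^2/13$, and let $\theta_1=(p_1,z_1)\in\Theta$ have $z_1\ne0$. Then DAgger satisfies $\liminf_N R_D/N>0$. So do the gradient methods, for every $J\ge1$ and every constant $\eta\in(0,1/\gamma)$.*

Compared with Proposition 1, an arbitrarily small ridge term turns at most three erroneous rounds into linear dynamic regret.

### 6.3 Hardness for All Efficient Learners

**Theorem 3.** *Fix $\bar h>1$. Given a Pure-Circuit instance and an integer $R\ge1$ in unary, one can construct in polynomial time a rational single-input system $(A,B,s_1)$, a horizon $T$, a supervisor with $\|K\|=1$, and a tolerance $\varepsilon>0$. With $\Theta=\{\|\theta\|\le2\}$, they have the following properties.*

1. *The gain is at most $\bar h$, and $A+BK^\top$ is nilpotent.*
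2. *The quantities $d$, $T$, $1/\varepsilon$ and all entries of $A,B,s_1$ are polynomially bounded. So are $\beta$, $\gamma$ and $G$, for all $\alpha\in[1/R,R]$.*
3. *From any rational $\theta$ such that $v_\alpha(\theta)\le\varepsilon$ for some $\alpha\in[1/R,R]$, one can compute a solution of the instance in polynomial time.*

**Corollary 2.** *Fix $\bar h>1$ and $c>0$. Consider a learner that receives the system and supervisor, together with $T$, $R$ and $N$ in unary. It outputs, in polynomial time, policies $\theta_n$ and weights $\alpha_n\in[1/R,R]$. Suppose that on all systems of gain at most $\bar h$ it guarantees*

$$\sum_{n\le N}v_{\alpha_n}(\theta_n)\le Q\,N^{1-c},$$

*where $Q$ is polynomial in $T$, $R$, $\beta$, $\gamma$, $G$ and the description length of the system. Then every problem in PPAD is solvable in polynomial time.*

*Proof.* Run the learner on the system of Theorem 3 for a polynomial number $N\ge(Q/\varepsilon)^{1/c}$ of rounds. Some iterate has $v_{\alpha_n}(\theta_n)\le\varepsilon$. Decode every iterate and return an assignment that satisfies the gates. ∎

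The case $R=1$ is ordinary dynamic regret. Larger $R$ covers rules such as AOR for as long as their weights stay in the prescribed range.

## 7 Complete Proofs of the Main Results

### 7.1 Proof of Theorem 1

Let $\theta^\star$ be any stationary policy, with state matrix $S_\star$ and errors $r_\star$. Put $\delta=K-\theta^\star$. Stationarity means $\alpha\theta^\star=S_\star^\top r_\star$. Taking the inner product with $\delta$ gives

$$\|r_\star\|^2/\alpha=\langle K,\delta\rangle-\|\delta\|^2 .$$

With $x=\Gamma\|\delta\|$, this implies $\Gamma^2\|r_\star\|^2/\alpha\le hx-x^2$.

Now take any $\theta$, with state matrix $S$ and errors $r$. Define

$$e=\theta-\theta^\star,\quad\rho=r-r_\star,\quad E=S-S_\star,\quad a=E\delta,\quad b=E^\top r_\star .$$

Since $\|E\|_F\le\Gamma\|\rho\|$,

$$\|a\|^2+\tfrac2\alpha\|b\|^2\le(2hx-x^2)\|\rho\|^2\le h^2\|\rho\|^2.\tag{5}$$

We have $S\delta=r_\star+a$ and $Se=a-\rho$. Hence

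$$\alpha\langle\theta^\star,e\rangle=\langle r_\star,S_\star e\rangle=\langle r_\star,a-\rho\rangle-\langle b,e\rangle.$$

Write $\Delta=f_\theta(\theta)-f_\theta(\theta^\star)$. Expanding, and then using $2\langle b,e\rangle\le\frac\alpha2\|e\|^2+\frac2\alpha\|b\|^2$ and (5), we get

$$\begin{aligned}2\Delta&=\|r_\star+\rho\|^2-\|r_\star+a\|^2+2\alpha\langle\theta^\star,e\rangle+\alpha\|e\|^2\\&=\|\rho\|^2-\|a\|^2-2\langle b,e\rangle+\alpha\|e\|^2\\&\ge(1-h^2)\|\rho\|^2+\tfrac\alpha2\|e\|^2.\end{aligned}\tag{6}$$

This proves (3). A stationary $\theta$ has $\Delta\le0$, so $\theta^\star$ is unique.

Next, $\nabla f_\theta(\theta^\star)=-S^\top a-b$. For every $u$ it follows that

$$f_\theta(\theta^\star)-f_\theta(\theta^\star+u)=\langle a,Su\rangle-\tfrac12\|Su\|^2+\langle b,u\rangle-\tfrac\alpha2\|u\|^2\le\tfrac12\|a\|^2+\tfrac1{2\alpha}\|b\|^2.$$

By (5), the right side is at most $h^2\|\rho\|^2/2$. If $h<1$, then (6) bounds this by $h^2\Delta/(1-h^2)$. Thus $v_\alpha(\theta)\le\Delta/(1-h^2)$. Summing over the sequence gives $R_D\le R_S/(1-h^2)$. The inequality $R_S\le R_D$ always holds.

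**Optimality.** Take $A=\operatorname{diag}(h,1)$, $B=(-h,0)$, $K=(1,0)$, $s_1=(0,1)$ and $\Theta=\{\|\theta\|\le2\}$. The state is $(y_t,1)$ with $y_{t+1}=hr_t$, so the gain is $h$.

Alternate between the policies $(0,\pm1/T)$ for an even number of rounds, and put $w=1/(T(1-h))$. Then $r_t=\mp w(1-h^t)$. As $T\to\infty$,

$$f_n(\theta_n)=\tfrac12w^2(T+O(1)),\qquad\|y\|^2=w^2(h^2T+O(1)).$$

The policy $(0,\mp hw)$ has loss $O(w^2)$ in that round. Hence $R_D/N=\frac12w^2(T+O(1))$.

The two signs cancel in the average loss, whose minimum is

$$\frac{\alpha\|y\|^2}{2(\alpha+\|y\|^2)}=\tfrac12w^2(h^2T+O(1)).$$

So $R_S/N=\frac12w^2((1-h^2)T+O(1))$, and $R_D/R_S\to1/(1-h^2)$. ∎

In this example the strong convexity constant is exactly $\alpha$, because $y=0$ at $\theta=0$. The second coordinate of $\nabla f_{(0,z)}(0)$ is $-\sum_ty_t$, which has magnitude at least $h(T-1)|z|$. This gives the lower bound on $\lambda$ stated in Section 6.1.

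### 7.2 Proof of Theorem 2

The state is $(y_t,x_t)$, where $x_t=(\cos\omega t,\sin\omega t)$. Under the policy $(p,z)$, put $c=h(1-p)$. Then $y_1=0$ and $y_{t+1}=cy_t-hx_t^\top z$. Consequently

$$\sum_tx_ty_t=-M(c)z,\qquad M(c)=h\sum_{k=1}^{T-1}c^{k-1}\sum_{t=k+1}^Tx_tx_{t-k}^\top .$$

Also $\sum_tx_tx_t^\top=\frac T2I$. With $\kappa=T/2+\alpha$, we obtain

$$\nabla_{z'}f_{(p,z)}(p',z')=\kappa z'+(1-p')M(c)z.\tag{7}$$

**Lemma 1.** *For all sufficiently large $T$, the matrix $M(c)$ has no real eigenvalue for any $c\in[0,h]$. The eigenvalues of $M(h)$ have real part less than $-T/2-T^2/13$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Then $x_tx_{t-k}^\top z=\frac12(e^{i\omega k}z+e^{i\omega(2t-k)}\bar z)$. Summing over $t$ gives $M(c)z=a(c)z-e^{i\omega}b(c)\bar z$, where

$$a(c)=\frac h2\sum_{k=1}^{T-1}c^{k-1}(T-k)e^{i\omega k},\qquad b(c)=\frac h2\sum_{k=1}^{T-1}c^{k-1}\frac{\sin\omega k}{\sin\omega}.$$

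The eigenvalues are $\operatorname{Re}a\pm\sqrt{b^2-(\operatorname{Im}a)^2}$, and $b(c)\ge0$ for $c\ge0$. Direct integration gives

$$\int_0^1(1-u)e^{\pi(1+i)u}\,du=-\frac1{2\pi}+i\Big(\frac{e^\pi+1}{2\pi^2}+\frac1{2\pi}\Big),\qquad\int_0^1e^{\pi u}\sin\pi u\,du=\frac{e^\pi+1}{2\pi}.$$

At $c=h=e^{\pi/T}$, the sums defining $a$ and $b$ are Riemann sums for these integrals. Therefore

$$\operatorname{Re}a(h)=-(1+o(1))\frac{T^2}{4\pi},\qquad\operatorname{Im}a(h)-b(h)=(1+o(1))\frac{T^2}{4\pi}.$$

The coefficient of $c^{k-1}$ in $\operatorname{Im}a(c)-b(c)$ has the sign of $T-k-1/\sin\omega$. It is positive for $1\le k\le k_0$, for some $k_0\ge1$, and nonpositive afterwards. For $0<c\le h$, this implies

$$\operatorname{Im}a(c)-b(c)\ge(c/h)^{k_0-1}\big(\operatorname{Im}a(h)-b(h)\big)>0 .$$

Positivity at $c=0$ comes from the first coefficient. Both claims follow, the second because $4\pi<13$. ∎

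*Proof of Theorem 2.* By continuity, choose $\epsilon$ so that $M(c)$ has no real eigenvalue for any policy in $\Theta$.

By (7), a stationary policy has $z=0$. Then $y=0$, and so $p=0$. Thus $v_\alpha$ is bounded below by a positive constant outside any neighborhood of the origin. It suffices to show that each algorithm spends a positive fraction of its rounds outside one such neighborhood.

Define

$$W(p',p)=-I-\frac{1-p'}{\kappa}M\big(h(1-p)\big).$$

By Lemma 1, $W(0,0)$ has non-real eigenvalues with positive real part. In a suitable inner product it is a positive multiple of the identity plus a skew operator. Let $\|\cdot\|_*$ be the associated norm. By continuity there are $\mu,p_0>0$ such that

$$\|(I+tW(p',p))w\|_*\ge(1+\mu t)\|w\|_*\qquad\text{for all }t\ge0\text{ and }|p|,|p'|\le p_0.\tag{8}$$

**Gradient methods.** Since $\gamma\ge\kappa$, we have $0<1-\eta\kappa<1$. Each projection multiplies the $z$-coordinate by a positive scalar, which is bounded below by compactness. By (7),

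$$z_{n+1}=\sigma_nz_n-\sigma_n'M(c_n)z_n,$$

where $\sigma_n$ is bounded below by a positive constant and $\sigma'_n$ is real.

The lines spanned by $z$ and $M(c)z$ meet at an angle bounded away from zero, uniformly over $z\ne0$ and the policies in $\Theta$. Hence $\|z_{n+1}\|_*\ge c_0\|z_n\|_*$ for a constant $c_0\in(0,1)$.

When $\theta_n$ lies in a small enough neighborhood of the origin, all inner iterates stay near the origin and no projection acts. Then (7) gives

$$z_{n+1}=(I+\chi W(\bar p,p_n))z_n,\qquad\chi=1-(1-\eta\kappa)^J,$$

where $\bar p$ is a weighted average of the first coordinates of the inner iterates. By (8), the norm grows by a factor of at least $1+\mu\chi$.

If $N'$ of the first $N$ rounds fall outside this neighborhood, then

$$(1+\mu\chi)^{N-N'}c_0^{N'}\|z_1\|_*\le\|z_{N+1}\|_*=O(1).$$

This forces $\liminf N'/N>0$.

**DAgger.** Each $\theta_{n+1}$ lies in $\Omega$ and differs from $K$, so $0\le p_{n+1}<1$. By (7), $z_{n+1}=(1-p_{n+1})w_n$, where $w_n=-\frac1{n\kappa}\sum_{m\le n}M(c_m)z_m$. Hence

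$$w_n=\Big(I+\frac1nW(p_n,p_n)\Big)w_{n-1}\qquad(n\ge2).\tag{9}$$

Because $M(c)$ has no real eigenvalue, $w_1\ne0$ and the matrices in (9) are invertible. Thus $w_n\ne0$ for all $n$.

Below, $C$ denotes constants independent of $n$. Comparing the aggregated loss at $\theta_{n+1}$ with its value at $0$ gives

$$p_{n+1}^2\le\frac Cn\sum_{m\le n}\|z_m\|^2 .$$

Call an index $n$ *small* if $\|w_n\|_*<\delta$. If all indices in $(n_0,n]$ are small, then $p_{n+1}^2\le C(\delta^2+n_0/n)$. Choose $\delta$ and $C_1$ so that this is at most $p_0^2$ whenever $n\ge C_1n_0$.

From time $C_1n_0$ onward, (8) and (9) multiply $\|w_n\|_*$ by at least $1+\mu/(n+1)$ at each step, as long as the indices remain small. The product of these factors diverges. So infinitely many indices are not small.

Suppose $n_0$ is sufficiently large and not small. By (9), the norm can decrease by at most a constant factor between $n_0$ and $C_1n_0$. Another index that is not small therefore occurs by time $C_2n_0$, for a constant $C_2$.

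It follows that for every large $N$, some index $n\in[N/C_2,N]$ is not small. For this index, $\|\theta_{n+1}\|\ge\delta'$ for a constant $\delta'>0$, because either $p_{n+1}\ge1/2$ or $\|z_{n+1}\|\ge\|w_n\|/2$. By (2), the step at round $m$ is $O(1/m)$. So $\|\theta_m\|\ge\delta'/2$ for a constant fraction of the indices $m\le n$. ∎

### 7.3 Proof of Theorem 3

We encode the circuit as a cubic equation, rewrite that equation as a ridge optimality condition, and realize the condition by a causal linear system.

In this subsection $n$ denotes a dimension. "Polynomial" refers to the circuit size and $R$, with coefficients that may depend on $\bar h$. All large parameters can be taken to be polynomially bounded integers, and all small ones to be their reciprocals.

**Lemma 2.** *From a Pure-Circuit instance one can construct a map $q:\mathbb R^n\to\mathbb R^n$ whose components have degree at most two and polynomially bounded integer coefficients, with the following property. Any $x$ satisfying*

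$$\big\|(2\|x\|^2+1)x-q(x)\big\|\le1\tag{10}$$

*yields a solution by thresholding its coordinates.*

The proof is in the appendix.

Put $m=2n+1$. For affine maps $\phi_0,\dots,\phi_n:\mathbb R^m\to\mathbb R^m$, define

$$\Phi_\alpha(\rho)=\alpha\big(\rho-\phi_0(\rho)\big)+\sum_{j=0}^n\langle\phi_j(\rho),\rho\rangle\,\phi_j(\rho).$$

We will see that this has the form of the ridge optimality condition for an error vector $\rho$, with features $\phi_j(\rho)$ and labels $\phi_0(\rho)$.

**Lemma 3.** *For any constant $\sigma\in(0,1)$, one can construct an inverse-polynomial $\tau>0$ and maps*

$$\phi_0(\rho)=\rho+w_0+M_0\rho,\qquad\phi_j(\rho)=w_j+M_j\rho\quad(1\le j\le n),$$

*with polynomially bounded $w_j$ and $\sum_j\|M_j\|_1\le\sigma$, that have the following property. If $\alpha\ge1/R$ and $\|\Phi_\alpha(\rho)\|\le\tau^3/2$, then the first $n$ coordinates of $\rho/\tau$ satisfy (10).*

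*Proof.* Write $q_i(x)=(x,1)^\top Q_i(x,1)$. Let $H\ge1$ be a polynomial bound on $\sum_i\|Q_i\|_1$, and choose $\zeta\le\sigma/(2H)$.

For $X=(x,\hat x)\in\mathbb R^n\times\mathbb R^{n+1}$, put $Y=\hat x-(x,1)$ and

$$\chi_0(X)=(x,\ \hat x-\tau^2\Lambda Y),\qquad\chi_i(X)=\big(e_i/\zeta,\ -e_i/\zeta-\zeta Q_i\hat x\big).$$

Set $\phi_j(\rho)=\tau\chi_j(\rho/\tau)$. We will choose $\Lambda\ge R$ first, and then $\tau$ so that $m\tau^2\Lambda\le\sigma/2$. This gives $\sum_j\|M_j\|_1\le m\tau^2\Lambda+\zeta H\le\sigma$.

Let $X=\rho/\tau$ and $c_j=\langle\chi_j(X),X\rangle$. Explicitly,

$$c_0=\|X\|^2-\tau^2\Lambda\langle Y,\hat x\rangle,\qquad c_i=-Y_i/\zeta-\zeta\hat x^\top Q_i\hat x .$$

The hypothesis of the lemma becomes

$$\Big\|\alpha\Lambda\,(0,Y)+\sum_jc_j\chi_j(X)\Big\|\le\tfrac12.\tag{11}$$

Its first $n$ coordinates do not involve $\alpha$:

$$\Big\|c_0x-\zeta^{-2}(Y_i)_{i\le n}-(\hat x^\top Q_i\hat x)_{i\le n}\Big\|\le\tfrac12.\tag{12}$$

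We first bound $X$ independently of $\Lambda$ and $\tau$. We may assume $\|X\|\ge1$. Taking the inner product of the vector in (11) with $X$ gives

$$\alpha\Lambda\langle Y,\hat x\rangle+\sum_jc_j^2\le\|X\|/2 .$$

Since $\alpha\Lambda\ge1$, we get $\langle Y,\hat x\rangle\le\|X\|/2$. This has two consequences.

- Since $\tau^2\Lambda\le1$, we have $c_0\ge\|X\|^2/2$. Together with $\|Y\|\le3\|X\|$, inequality (12) then gives $\|x\|\le1+6\zeta^{-2}+2H$.
- We have $\|\hat x\|^2\le\|\hat x\|(\|x\|+1)+(\|x\|+\|\hat x\|)/2$, which implies $\|\hat x\|\le\|x\|+2$.

Thus $\|X\|$ and $\|\sum_jc_j\chi_j(X)\|$ are bounded by a polynomial $H_1$ that does not depend on $\Lambda$ or $\tau$. The last $n+1$ coordinates of (11) now give $\|Y\|\le R(H_1+1)/\Lambda$.

At $Y=0$, the vector in (12) equals $(2\|x\|^2+1)x-q(x)$. In general the two differ by at most $H_2\|Y\|$, for a polynomial $H_2$ that is also independent of $\Lambda$ and $\tau$. Taking $\Lambda\ge2RH_2(H_1+1)$ proves (10). ∎

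The maps in Lemma 3 are not causal, since any coordinate of $\rho$ may affect any other. The next lemma recovers them from pure delays, once errors are restricted to a subspace.

**Lemma 4.** *Let $\ell\ge2$ be an integer such that $2\ell$ is a perfect square. Put $P=4m^2$ and $T=\ell P$. Let $Z$ be the delay on $\mathbb R^T$, with $Ze_t=e_{t+1}$ and $Ze_T=0$. There is a rational matrix $U\in\mathbb R^{T\times m}$ with orthonormal columns such that*

$$U^\top Z^PU=\frac{\ell-1}{\ell}I .$$

*Moreover, for every $M\in\mathbb R^{m\times m}$, the matrix $\mathcal T(M)=2\sum_{i,j}M_{ij}Z^{2mi-j}$ satisfies $U^\top\mathcal T(M)U=M$ and $\|\mathcal T(M)\|\le2\|M\|_1$.*

*Proof.* Take column $i$ of $U$ to be

$$\frac1{\sqrt{2\ell}}\sum_{k=0}^{\ell-1}\big(e_{kP+i}+e_{kP+2mi}\big).$$

These columns have disjoint supports. A delay by $P$ moves each period of length $P$ to the next, which proves the first identity.

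The occupied positions within a period are $1,\dots,m$ and $2m,4m,\dots,2m^2$. The delay $2mi-j$ lies in $[m,2m^2)$, so it moves no occupied position into another period. It exceeds every difference between positions of the first kind. It is not a multiple of $2m$, and it determines $(i,j)$. The only pair of occupied positions that it connects is therefore $j$ and $2mi$. Hence $U^\top Z^{2mi-j}U=\frac12e_ie_j^\top$. The norm bound follows from $\|Z\|\le1$. ∎

*Proof of Theorem 3.* Fix a constant $\ell$ as in Lemma 4 with $g=\ell/(\ell-1)<\bar h$. Fix a constant $\sigma$ with $g+3\sigma\le\bar h$ and $18\cdot6^\ell\sigma\le1$. Apply Lemmas 2–4.

**The system.** We specify the columns of $S[r]$, each of which is the time course of one state coordinate. They depend on a large parameter $\Pi$ and a small parameter $\xi\le\sigma/\sqrt T$, both chosen below. There are three groups.

- The *features* are $\psi_0(r)=Uw_0+\mathcal T(M_0)r+gZ^Pr$ and $\psi_j(r)=Uw_j+\mathcal T(M_j)r$ for $1\le j\le n$.
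- The *penalties* are the $T$ columns of $\Pi(I-UU^\top)$.
- The *memory* consists of $\xi e_t$ for $1\le t\le T$ and $\xi Z^kr$ for $1\le k<T$.

Let $K$ be the unit vector that selects $\psi_0$. By Lemma 4,

$$U^\top\psi_j(U\rho)=\phi_j(\rho)\qquad(0\le j\le n).\tag{13}$$

Every column has the form $a+\sum_{k\ge1}b_kZ^kr$ for a fixed vector $a$ and scalars $b_k$. For $t<T$, its value at time $t+1$ is

$$\sum_{t'<T}a_{t'+1}(e_{t'})_t+b_1r_t+\sum_{k\ge2}b_k(Z^{k-1}r)_t .$$

This is a time-invariant linear function of $r_t$ and of the memory coordinates at time $t$. We have thus defined a recursion $s_{t+1}=A_0s_t-Br_t$, with $s_1$ equal to the first row of $S[0]$.

The matrix $A_0$ reads only the memory, which consists of two shift registers. So $A_0$ is nilpotent. Setting $A=A_0-BK^\top$ gives the required linear system. Its gain is at most $g+2\sigma+\xi\sqrt T\le\bar h$, which proves property 1.

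**Decoding.** Suppose $v_\alpha(\theta)\le\varepsilon\le1/2$, where $\alpha\in[1/R,R]$. Write $S=S(\theta)$, $r=r(\theta)$ and $r^+=S(K-F(\theta))$. Since the loss is quadratic,

$$2v_\alpha(\theta)=\|r-r^+\|^2+\alpha\|\theta-F(\theta)\|^2 .$$

The inequality $f_\theta(F(\theta))\le f_\theta(K)$ gives $\|r^+\|\le\sqrt\alpha$. Hence $\|r\|\le2R$.

The optimality condition $\alpha F(\theta)=S^\top r^+$ gives $(\alpha I+SS^\top)r^+=\alpha SK$. Therefore

$$\big\|(\alpha I+SS^\top)r-\alpha SK\big\|\le(R+\|S\|^2)\sqrt{2\varepsilon}.\tag{14}$$

Expand $SS^\top r$ column by column. The vector on the left of (14) equals

$$\Psi_\alpha(r)+\Pi^2(I-UU^\top)r+\text{(memory term)},$$

where the memory term has norm at most $8\xi^2TR^3$ and

$$\Psi_\alpha(r)=\alpha\big(r-\psi_0(r)\big)+\sum_j\langle\psi_j(r),r\rangle\psi_j(r).$$

Let $H_3\ge1$ be a polynomial bound on the norm and Lipschitz constant of $\Psi_\alpha$ on $\{\|r\|\le2R\}$, valid for all $\alpha\le R$. It does not depend on $\Pi$, $\xi$ or $\varepsilon$. Put $\varepsilon_0=\tau^3/2\le1$, and choose the remaining parameters in this order:

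1. Choose $\Pi$ with $\Pi^2\ge2H_3(H_3+1)/\varepsilon_0$.
2. Choose $\xi\le\sigma/\sqrt T$ with $8\xi^2TR^3\le\varepsilon_0/4$.
3. Choose $\varepsilon$ so that the right side of (14) is at most $\varepsilon_0/4$ whenever $\|r\|\le2R$. This is possible because $\|S[r]\|$ is polynomially bounded on that ball.

It follows that

$$\big\|\Psi_\alpha(r)+\Pi^2(I-UU^\top)r\big\|\le\varepsilon_0/2 .$$

Consequently $\|U^\top\Psi_\alpha(r)\|\le\varepsilon_0/2$ and $\|r-UU^\top r\|\le(H_3+1)/\Pi^2$. Put $\rho=U^\top r$. By (13),

$$\|\Phi_\alpha(\rho)\|=\|U^\top\Psi_\alpha(U\rho)\|\le\frac{\varepsilon_0}2+\frac{H_3(H_3+1)}{\Pi^2}\le\varepsilon_0 .$$

Lemmas 3 and 2 now yield a solution of the circuit. The decoder needs only one exact simulation of $\theta$, and does not need to know $\alpha$. This proves property 3.

**Size of the constants.** The dimension is $d=n+3T$, and all entries and $1/\varepsilon$ are polynomial by construction. It remains to bound $\beta$, $\gamma$ and $G$.

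For $\theta\in\Theta$, put $\delta=K-\theta$, so that $\|\delta\|\le3$. The errors solve $r=S[0]\delta+\mathcal L_\delta r$, where $\mathcal L_\delta r=(S[r]-S[0])\delta$.

The operator $\mathcal L_\delta$ is $\langle\delta,K\rangle gZ^P$ plus an operator of norm at most $9\sigma$. Since $(Z^P)^\ell=0$ and $g\le2$,

$$\big\|(I-\langle\delta,K\rangle gZ^P)^{-1}\big\|\le6^\ell .$$

Our choice of $\sigma$ then gives $\|(I-\mathcal L_\delta)^{-1}\|\le2\cdot6^\ell$, which is a constant. So $r(\theta)$ and $S(\theta)$ are polynomially bounded on $\Theta$. The identity

$$(I-\mathcal L_\delta)\big(r(\theta)-r(\theta')\big)=S(\theta')(\theta'-\theta)$$

shows that their Lipschitz constants are polynomial as well. Since $\nabla f_\theta(\theta')=S(\theta)^\top S(\theta)(\theta'-K)+\alpha\theta'$, property 2 follows. ∎

## 8 Discussion and Future Work

For linear systems with a linear supervisor, the guarantees of Lee et al. (2018) extend to all systems of gain at most one, whatever the value of $\lambda$. No larger gain bound suffices, either for their three algorithms or, assuming PPAD is hard, for any polynomial-time learner. This is a worst-case statement, and an individual system with $h>1$ may still be easy.

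The lower bounds concern dynamic regret in the regularized loss. They do not say that imitation itself is hard, as Proposition 1 shows. They show that a ridge term can turn an easy imitation problem into an intractable equilibrium problem.

The hard system depends on $R$, and a sufficiently large weight restores $\lambda<1$ on any fixed system. The reduction also uses an inverse-polynomial tolerance and matrices with polynomially large entries. We do not know whether hardness persists when $\|A\|$, $\|B\|$ and $\|s_1\|$ are bounded by constants.

## A Omitted Proofs

### A.1 Proof of Lemma 2

Give each node $i$ three variables $(a_i,b_i,c_i)$. Let $x\in\mathbb R^n$ collect them all. Assign each node an affine function $y_i$ as follows.

- The output of a NOR gate with inputs $u,v$ has $y_i=-4(a_u+a_v)-6$.
- The two outputs of a PURIFY gate with input $u$ have $y_i=4a_u+2$ and $y_i=4a_u-2$.

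In every case $|y_i|\le8\|a\|_\infty+6$. Let $q^0$ have the three components

$$y_i-a_ic_i,\qquad a_i^2-b_i,\qquad b_i^2-c_i$$

at node $i$, and put $q=10^{20}n\,q^0$.

Suppose (10) holds, and set $\nu=(2\|x\|^2+1)/(10^{20}n)>0$. Then $\|q^0(x)-\nu x\|_\infty\le10^{-20}$. In particular,

$$|y_i-a_i(c_i+\nu)|\le1,\qquad|a_i^2-(1+\nu)b_i|\le1,\qquad|b_i^2-(1+\nu)c_i|\le1 .$$

We first show that $\|a\|_\infty\le17$. Take a node $i$ that maximizes $|a_i|$, and assume $|a_i|\ge1$. The first inequality gives $|c_i+\nu|\le15$, and the third gives $c_i\ge-1$. Hence $\nu\le16$ and $c_i\le15$. The third inequality now gives $b_i^2\le256$, and the second gives $a_i^2\le273$.

At every node we therefore have $|a_i|\le17$, $|b_i|\le290$ and $|c_i|\le10^5$. So $\nu\le3\cdot10^{-10}$ and $\|q^0(x)\|_\infty\le10^{-4}$. The identity

$$a_i^5-y_i=-(y_i-a_ic_i)+a_i(b_i^2-c_i)+a_i(a_i^2+b_i)(a_i^2-b_i)$$

gives

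$$|a_i^5-y_i|\le(1+17+17\cdot579)\cdot10^{-4}<1 .$$

In particular $\|a\|_\infty^5\le8\|a\|_\infty+7$, so $\|a\|_\infty<2$.

Assign node $i$ the value $1$ if $a_i\ge1$, the value $0$ if $a_i\le-1$, and $\bot$ otherwise. Then $y_i\ge2$ forces the value $1$, and $y_i\le-2$ forces the value $0$. We check the two gates.

- For NOR, two inputs with value $0$ give $y_i\ge2$. An input with value $1$ gives $a_u+a_v\ge-1$, and hence $y_i\le-2$.
- For PURIFY, an input with value $1$ makes both $y_i\ge2$, and an input with value $0$ makes both $y_i\le-2$. In general, $a_u\ge0$ forces the first output to be $1$, and $a_u\le0$ forces the second to be $0$.

All gates are satisfied. ∎
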